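# The Batch Minority Game with Inhomogeneous Decision Noise Below its Phase Transition: Exact Statics for Strong Bias, Strong Additive Noise or a Persistent Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coolen, Heimel and Sherrington solved the statics of the batch minority game with inhomogeneous decision noise in the ergodic phase $\alpha>\alpha_c$. We extend the solution below $\alpha_c$, with proofs, in the limit of many agents and long times. Temperatures and initial valuations are drawn independently for each agent and have finite means. (i) Let $\alpha<\alpha_c$, and let every agent have an initial bias or an additive temperature proportional to $L$. Then two closed equations give the distribution of the time-averaged decisions, up to a mean square error $O(1/L)$. They show that ergodicity is broken at every $\alpha<\alpha_c$, and that the state depends on the statistics of the additive noise. (ii) In a nonzero persistent field we solve the statics exactly for every $\alpha$, noise level and initial bias, and derive the critical equation of state. (iii) In zero field and for $\alpha\ne\alpha_c$ we find the exact volatility in the limit of strong additive noise. For homogeneous logistic noise and every $\alpha>\alpha_c$, the volatility at large temperature $T$ exceeds this limit by an amount of order $1/T$, so it is not independent of $T$. The zero-field state below $\alpha_c$ with weak additive noise and weak bias remains unsolved.

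## I. INTRODUCTION

In the Minority Game (MG) [1], $N$ agents use fixed random strategies to respond to one of $p=\alpha N$ public signals, and learn to prefer the strategy that would have placed them in the minority. The signals may be drawn at random [2], and the choice of strategy may be noisy [3]. A replica calculation [4] located a phase transition at $\alpha_c\approx0.3374$. Above it the stationary state does not depend on the initial strategy valuations. Below it simulations show that it does.

Heimel and Coolen [5] treated the batch version of the game with generating functionals. Coolen, Heimel and Sherrington [6] added agent-dependent decision noise, both additive and multiplicative. Assuming a stationary state with finite integrated response, they obtained the phase diagram, the persistent order parameters for $\alpha>\alpha_c$, and an approximate volatility. For $\alpha<\alpha_c$ they calculated the first time steps and left the stationary state open.

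Several partial results are known for that phase. There are asymptotic solutions for $\alpha\to0$ [5], and a spherical variant of the game can be solved [7]. Closest to the present work is that of Marsili and Challet [8] on the on-line game with homogeneous logistic noise. Using a continuous-time description, they traced the memory of initial conditions to conserved quantities and treated the limit of slow learning, labelling states by their magnetization.

The present paper carries the statics of [6] across the transition, and assumes neither stationarity nor ergodicity. Theorem 1 identifies the state selected below $\alpha_c$ as a function of the joint distribution of noise levels and initial valuations. Its explicit error bound vanishes when all agents have a strong bias or strong additive noise. Theorem 2 solves the statics in a persistent field for all $\alpha$, with no such restriction. Its zero-field case $\alpha>\alpha_c$ returns the equations of [6], which we do not claim as new. Theorem 3 gives the volatility for strong additive noise, and shows that a temperature dependence survives equilibration, a point left undecided in [6].

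Two ideas are borrowed from optimization and statistics. The first is that mirror descent selects, among the solutions of a linear system, the one minimizing a convex potential [9]. The second is Gaussian comparison [10,11], which has been applied to such minimizers in regression (see e.g. [12]). In the MG the valuations never settle, the decisions are binary and the mean response may be discontinuous. We therefore work with time averages and with estimates uniform in $N$.

## II. MODEL DEFINITIONS

Let $p=\lfloor\alpha N\rfloor$. Agent $i$ has strategies $R_{i1},R_{i2}\in\{-1,1\}^p$, with all entries independent and unbiased. Put

$$X_{\mu i}=\frac{R^\mu_{i1}-R^\mu_{i2}}{\sqrt{2N}},\qquad b_\mu=\sum_i\frac{R^\mu_{i1}+R^\mu_{i2}}{\sqrt{2N}},\qquad J=X^TX .$$

The choices $s\in\{-1,1\}^N$ produce the total bids $(b+Xs)/\sqrt2$. The batch dynamics of [6], with a constant field $\theta$, is

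$$q(t+1)=q(t)+\theta\mathbf 1-X^T[b+Xs(t)],\qquad s_i(t)=e_i(t)\,{\rm sgn}[q_i(t)+T_iz_i(t)].\tag{1}$$

The $z_i(t)$ have a symmetric density $P$ of unit variance, the $e_i(t)=\pm1$ have mean $\lambda_i\in(0,1]$, and ${\rm sgn}\,0$ is a fair coin. All these variables are independent. Additive noise is the case $\lambda_i=1$. Multiplicative noise of strength $T'$ is the case $T_i=0$, $\lambda_i=\int dz\,P(z)\,{\rm sgn}[1+T'z]$.

We write

$$T_i=L\tau_i+\tau_i',\qquad q_i(0)=Lu_i,\qquad \tau_i,\tau_i'\ge0,\quad L>0.$$

The *types* $(\lambda_i,\tau_i,\tau'_i,u_i)$ are i.i.d. and independent of the strategies, and $\tau+\tau'+|u|$ has finite mean. The scale $L$ is no restriction, since one may take $L=1$. Strategies and types together form the disorder.

In both $\mathbb R^N$ and $\mathbb R^p$ we use $(x,y)=N^{-1}\sum_kx_ky_k$ and $\|x\|^2=(x,x)$. For a matrix, $\|\cdot\|$ is the operator norm. We abbreviate $\rho(m)=\|b+Xm\|$. The average over the decision noise is $\langle\cdot\rangle_z$, and

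$$\bar s=\frac1t\sum_{n<t}s(n),\qquad [\![A]\!]=\frac1t\sum_{n<t}\langle A(n)\rangle_z .$$

The magnetization, persistent correlation, predictability and volatility are

$$M_{N,t}=(\mathbf 1,\bar s),\quad c_{N,t}=\|\bar s\|^2,\quad H_{N,t}=\frac{\rho(\bar s)^2}{2\alpha},\quad\sigma^2_{N,t}=\frac{[\![\rho(s)^2]\!]}{2\alpha}.$$

In [6] the squared mean bid is subtracted from $\sigma^2$. Its disorder average is $O(1/p)$, because reversing the sign of a row of $(X,b)$ leaves (1) unchanged.

For a function $\psi$ of a number $m$ and a type, let $\psi_N(m)=N^{-1}\sum_i\psi(m_i;\text{type}_i)$. We call $\psi$ a *test function* if it is bounded, measurable and 1-Lipschitz in $m\in[-1,1]$.

All limits and all terms $o(1)$ refer to convergence in probability as $N,t\to\infty$, at arbitrary relative speed and with the other parameters fixed. We write w.h.p. for "with probability tending to one". We use the standard facts $\|X\|\to1+\sqrt\alpha$ [13], $\max_i|J_{ii}-\alpha|\to0$ and $\|b\|^2\to\alpha$.

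## III. FINITE-TIME ANALYSIS

Given the past, $s_i(n)$ has mean $f_i(n)=\lambda_i\int dz\,P(z)\,{\rm sgn}[q_i(n)+T_iz]$. The vector $f(n)$ lies in the box $B=\prod_i[-\lambda_i,\lambda_i]$. Orthogonality of martingale increments gives

$$\langle\|\bar s-\bar f\|^2\rangle_z\le1/t.\tag{2}$$

The additive noise and the initial condition will enter through the single-agent potential

$$V(m)=\lambda\tau\,\mathcal R(m/\lambda)-um,\qquad \mathcal R(y)=\sup_x\Big[xy-\int dz\,P(z)|x+z|\Big].\tag{3}$$

On $[-1,1]$ the function $\mathcal R$ is continuous, with values in $[-1,0]$. It is strictly convex, being the Legendre transform of a differentiable convex function.

The mean decision $f_i$ is a subgradient at $q_i$ of $q\mapsto\lambda_i\int dz\,P(z)|q+T_iz|$. By Legendre duality, including the case $T_i=0$,

$$q_i(f_i-m)\ge\lambda_iT_i[\mathcal R(f_i/\lambda_i)-\mathcal R(m/\lambda_i)]\qquad\text{for }|m|\le\lambda_i.\tag{4}$$

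Let $m^\circ$ be any minimizer on $B$ of $E(m)=\frac12\rho(m)^2-\theta(\mathbf 1,m)$, and put $v=\theta\mathbf 1-X^T(b+Xm^\circ)$. Optimality gives $v_im_i^\circ=\lambda_i|v_i|$. For all $m\in\mathbb R^N$,

$$E(m)=E(m^\circ)+(v,m^\circ-m)+\tfrac12\|X(m-m^\circ)\|^2,\tag{5}$$

and the middle term is nonnegative on $B$.

**Lemma 1.** *For all $N$, $t$ and all realizations of the disorder,*

$$\frac t2\langle\|X(\bar s-m^\circ)\|^2\rangle_z+L[\![V_N(f)-V_N(m^\circ)]\!]+[\![n\,(v,m^\circ-f)]\!]\le2\|X\|^2+\frac1N\sum_i\tau_i'.\tag{6}$$

*Proof.* We use the telescoping argument of stochastic subgradient methods [14]. With $y(n)=\sum_{n'<n}X(s(n')-m^\circ)$, equation (1) becomes

$$q(n)=Lu+nv-X^Ty(n).\tag{7}$$

Therefore

$$\tfrac12\|y(n+1)\|^2-\tfrac12\|y(n)\|^2=(Lu+nv-q(n),\,s(n)-m^\circ)+\tfrac12\|X(s(n)-m^\circ)\|^2 .$$

Averaging over the noise and over $n<t$ gives

$$\frac t2\langle\|X(\bar s-m^\circ)\|^2\rangle_z+[\![(q-Lu,f-m^\circ)]\!]+[\![n\,(v,m^\circ-f)]\!]=\tfrac12[\![\|X(s-m^\circ)\|^2]\!].\tag{8}$$

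Now insert (4), $-1\le\mathcal R\le0$ and $\|s-m^\circ\|\le2$. ∎

The right-hand side of (6) converges to a constant $K$, equal to $2(1+\sqrt\alpha)^2$ plus the mean of $\tau'$. It does not depend on $L$.

## IV. THE SADDLE-POINT EQUATIONS

### A. The Effective Agent

Let $\langle\cdot\rangle_\star$ denote the average over a type and an independent standard Gaussian $g$. On the closed convex set $\mathcal M\subset L^2$ of functions $m(g,\text{type})$ with $|m|\le\lambda$, define

$$D(m)=\sqrt{\alpha(1+\langle m^2\rangle_\star)}-\langle gm\rangle_\star .$$

On the unit ball the Hessian of $\sqrt{1+|x|^2}$ is at least $2^{-3/2}>1/3$. Hence $D$ is strongly convex on $\mathcal M$, with modulus $\sqrt\alpha/3$.

Let $U(m)$ be either $V(m)$ or $-\theta m$. For $0<r\le\infty$ the functional $D+\langle U\rangle_\star/r$ has a unique minimizer $m_r\in\mathcal M$. By strong convexity $m_r$ is continuous in $(\alpha,1/r)$. Comparing the minimizing properties at two values of $r$ shows that $D(m_r)$ is nonincreasing in $r$.

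With $\gamma=\zeta/r$, the necessary and sufficient first-order condition is

$$m_r=\mathop{\rm argmin}_{|m|\le\lambda}\Big\{\gamma U(m)+\tfrac12(m-\zeta g)^2\Big\},\qquad\alpha\zeta^2=1+\langle m_r^2\rangle_\star,\quad\zeta>0.\tag{9}$$

The minimizer is a 1-Lipschitz function of $\zeta g$, whose derivative we denote by $\dot m_r$. Gaussian integration by parts gives

$$D(m_r)=\zeta\,[\alpha-\langle\dot m_r\rangle_\star].\tag{10}$$

In particular $m_\infty={\rm clip}_\lambda(\zeta g)$, where ${\rm clip}_\lambda$ is the projection onto $[-\lambda,\lambda]$. The value $D(m_\infty)=\min D$ is continuous and strictly increasing in $\alpha$. It is negative for small $\alpha$ (try $m=\lambda\,{\rm sgn}\,g$), and positive for $\alpha\ge1$ by Cauchy–Schwarz. We define $\alpha_c\in(0,1)$ as its zero. With $y=1/(\sqrt2\zeta)$, equations (9) and (10) at $\alpha_c$ read

$$\alpha_c=\langle{\rm erf}[y\lambda]\rangle_\star,\qquad1=\Big\langle\lambda^2\Big\{{\rm erf}[y\lambda]-1+\frac{e^{-y^2\lambda^2}}{y\lambda\sqrt\pi}\Big\}\Big\rangle_\star .$$

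This is the transition line of [6].

**Lemma 2.** *(a) Let $U=V$, $\alpha<\alpha_c$, and $(\tau,u)\ne(0,0)$ almost surely. Then $D(m_r)=0$ for some $r\in(0,\infty)$. For any such $r$, $m_r$ is the unique minimizer of $\langle V\rangle_\star$ on $\{m\in\mathcal M:D(m)\le0\}$.*

*(b) Let $U=-\theta m$, with $\theta\ne0$ or $\alpha>\alpha_c$. Then $D(m_r)=r$ for exactly one $r\in(0,\infty)$.*

*Proof.* In (a), and in (b) with $\theta\ne0$, $U$ almost surely has a unique minimizer $m_0$, which depends only on the type. Since $D$ is bounded, $\langle U(m_r)-U(m_0)\rangle_\star=O(r)$. So as $r\to0$ we have $m_r\to m_0$ in probability and $D(m_r)\to D(m_0)\ge\sqrt\alpha$. Continuity and monotonicity give the asserted roots. If $\theta=0$ and $\alpha>\alpha_c$, then $D(m_r)$ is a positive constant, and (b) again follows.

In (a), any $m$ with $D(m)\le0$ and $\langle V(m)\rangle_\star\le\langle V(m_r)\rangle_\star$ minimizes $D+\langle V\rangle_\star/r$, and so equals $m_r$. ∎

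### B. Relation to the $N$-Agent System

Let $g\in\mathbb R^N$ be an independent standard Gaussian vector, and put $D_N(m)=\sqrt{\alpha(1+\|m\|^2)}-(g,m)$. Appendix A deduces the next lemma from published comparison theorems.

**Lemma 3.** *Let $S\subset[-2,2]^N$ be compact and $\Phi$ continuous on $S$, both determined by the types, with $\sup|\Phi|$ bounded in probability. Let $x$ be a constant.*

*(a) If $\min_S(D_N+\Phi)\ge x-o(1)$, then $\min_S(\rho+\Phi)\ge x-o(1)$.*

*(b) If $S$ is convex, $x\ge0$ and $\min_SD_N\le x+o(1)$, then $\min_S\rho\le x+o(1)$.*

**Lemma 4.** *(a) Let $0<r<\infty$ and let $\psi$ be a test function. Uniformly in $m\in B$,*

$$r[\rho(m)-D(m_r)]+U_N(m)-\langle U(m_r)\rangle_\star\ge\frac{r\sqrt\alpha}6\big[\psi_N(m)-\langle\psi(m_r)\rangle_\star\big]^2-o(1).\tag{11}$$

*(b) Let $|\tilde m(g,\text{type})|\le a\lambda$, where $a\le2$, and $a\le1$ if $U=V$. For each $\eta>0$ there is w.h.p. an $m\in aB$ with $U_N(m)\le\langle U(\tilde m)\rangle_\star+\eta$ and $\rho(m)\le\max\{D(\tilde m),0\}+o(1)$.*

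*Proof.* (a) Put $\hat m_i=m_r(g_i,\text{type}_i)$. Strong convexity, the law of large numbers and (9) give, uniformly on $B$,

$$D_N(m)\ge D(m_r)+(\hat m/\zeta-g,\,m-\hat m)+\tfrac{\sqrt\alpha}6\|m-\hat m\|^2-o(1),$$

$$U_N(m)\ge\langle U(m_r)\rangle_\star-r\,(\hat m/\zeta-g,\,m-\hat m)-o(1).$$

The linear terms cancel in $D_N+U_N/r$. Moreover $\|m-\hat m\|\ge|\psi_N(m)-\langle\psi(m_r)\rangle_\star|-o(1)$. Apply Lemma 3(a) with $\Phi=U_N/r-\frac{\sqrt\alpha}6[\psi_N-\langle\psi(m_r)\rangle_\star]^2$.

(b) The convex set $\{m\in aB:U_N(m)\le\langle U(\tilde m)\rangle_\star+\eta\}$ w.h.p. contains the vector with entries $\tilde m(g_i,\text{type}_i)$. At this vector $D_N=D(\tilde m)+o(1)$. Apply Lemma 3(b). ∎

## V. STATIONARY STATE FOR $\alpha<\alpha_c$

Below the transition the equation $b+Xm=0$ has many solutions in $B$. Inequality (6) forces the dynamics towards those with the smallest $V_N$.

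**Theorem 1.** *Let $\theta=0$ and $\alpha<\alpha_c$.*

*(a) For every $L$ and every type distribution there is a constant $C$, independent of $N$, such that w.h.p.*

$$\sup_{t\ge1}\big\langle\|q(t)-q(0)\|^2+t^2H_{N,t}\big\rangle_z\le C.$$

*(b) Suppose that $(\tau,u)\ne(0,0)$ almost surely, and put*

$$m_\star=\mathop{\rm argmin}_{|m|\le\lambda}\Big\{\gamma V(m)+\tfrac12(m-\zeta g)^2\Big\}.$$

*The equations*

$$\alpha\zeta^2=1+\langle m_\star^2\rangle_\star,\qquad\langle\dot m_\star\rangle_\star=\alpha\tag{12}$$

*have a solution $\zeta,\gamma>0$, and all solutions give the same $m_\star$. For every $L$ and every test function,*

$$\Big\langle\big[\psi_N(\bar s)-\langle\psi(m_\star)\rangle_\star\big]^2\Big\rangle_z\le\frac{6\gamma K}L+o(1).\tag{13}$$

Neither $\gamma$ nor $m_\star$ depends on $L$. The choices $\psi=m$ and $\psi=m^2/2$ show that, as $L\to\infty$, the order parameters become $M=\langle m_\star\rangle_\star$ and $c=\langle m_\star^2\rangle_\star$.

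The proof needs exact zeros of $\rho$, whereas Lemma 4 supplies approximate ones. Choose $\lambda_0>0$ with ${\rm Prob}(\lambda\ge\lambda_0)>\alpha$, and let $I=\{i:\lambda_i\ge\lambda_0\}$. Appendix A shows that, for some $\kappa>0$, w.h.p.

$$\frac1N\sum_{i\in I}|(X^Ty)_i|\ge\kappa\|y\|\qquad\text{for all }y\in\mathbb R^p.\tag{14}$$

**Lemma 5.** *Let $\alpha<\alpha_c$, $\eta>0$, and $\tilde m\in\mathcal M$ with $D(\tilde m)\le0$. For some $\delta>0$ there is w.h.p. an $m^\circ\in(1-\delta)B$ with $b+Xm^\circ=0$ and $V_N(m^\circ)\le\langle V(\tilde m)\rangle_\star+\eta$.*

*Proof.* Take a convex combination of $\tilde m$ with $m_\infty$, giving the latter a small weight, and shrink the result slightly. By convexity of $D$ and dominated convergence, we may thus assume $D(\tilde m)<0$ and $|\tilde m|\le(1-2\delta)\lambda$, at a cost $\eta/3$ in $\langle V\rangle_\star$. At a further cost $\eta/3$, Lemma 4(b) gives $m\in(1-2\delta)B$ with $\rho(m)=o(1)$.

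The left-hand side of (14) is the support function of the image under $X$ of the cube $[-1,1]^I$. This image therefore contains the ball of radius $\kappa$, as in Kashin's representations [15]. So $Xx=-(b+Xm)$ has a solution supported on $I$ with $\max_i|x_i|\le\rho(m)/\kappa=o(1)$.

Put $m^\circ=m+x$, which w.h.p. lies in $(1-\delta)B$. Since $m+x/\epsilon\in B$ for some $\epsilon=o(1)$, convexity gives $V_N(m^\circ)\le V_N(m)+2\epsilon\sup_B|V_N|=V_N(m)+o(1)$. ∎

*Proof of Theorem 1.* (a) Take $m^\circ$ from Lemma 5 with $\tilde m=m_\infty$. It minimizes $E$, and $v=0$. Put $x=X^Ty(n)=Lu-q(n)$. Convexity of $q\mapsto\int dz\,P(z)|q+T_iz|$ gives $q_if_i\ge\lambda_i|q_i|-T_i$. Hence

$$x_i(f_i-m_i^\circ)\le-\delta\lambda_i|x_i|+2L|u_i|+T_i .$$

By (14), the conditional mean of $\|y(n+1)\|^2$ is at most $\|y(n)\|^2-2\delta\lambda_0\kappa\|y(n)\|+C_1$.

Thus $\|y\|$ has increments bounded by $2\|X\|$, and by Jensen's inequality its drift is at most $-\delta\lambda_0\kappa/2$ above a fixed level. We expand the exponential to second order, as in [16]. For small $a>0$, the conditional mean of $e^{a\|y(n+1)\|}$ is then at most $(1-a')e^{a\|y(n)\|}+C_2$, with $a'>0$. Since $y(0)=0$, $\langle e^{a\|y(t)\|}\rangle_z$ is bounded uniformly in $t$ and $N$. Finally $q(t)-q(0)=-X^Ty(t)$ and $t^2H_{N,t}=\|y(t)\|^2/2\alpha$. (The same mechanism gives the $1/t$ rate of herding [17].)

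(b) Existence and uniqueness follow from Lemma 2(a), (9) and (10), with $m_\star=m_r$ and $r=\zeta/\gamma$. Take $m^\circ$ from Lemma 5 with $\tilde m=m_\star$, and insert it in (6). Since $\eta$ is arbitrary,

$$[\![V_N(f)]\!]\le\langle V(m_\star)\rangle_\star+K/L+o(1).\tag{15}$$

By convexity the same bound holds for $\langle V_N(\bar f)\rangle_z$. By part (a) and (2), $\langle\rho(\bar f)\rangle_z=o(1)$. Now average (11) at $m=\bar f$ over the noise, and use $r\sqrt\alpha=\sqrt{1+c}/\gamma\ge1/\gamma$. This gives (13) for $\bar f$, and (2) transfers it to $\bar s$. ∎

### A. Biased Start, Arbitrary Decision Noise

Take $\tau=0$ and $u=1$. Then $q_i(0)=L$, while the temperatures $T_i=\tau_i'$ and the $\lambda_i$ are arbitrary. Here $m_\star={\rm clip}_\lambda(\zeta g+\gamma)$, and (12) becomes

$$\alpha=\langle\mathcal P(\lambda)\rangle_\star,\qquad\alpha\zeta^2-1=c=\Big\langle\lambda^2-2\int_0^\lambda dy\,y\,\mathcal P(y)\Big\rangle_\star,\tag{16}$$

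$$\mathcal P(y)=\tfrac12{\rm erf}\Big[\frac{y+\gamma}{\sqrt2\zeta}\Big]+\tfrac12{\rm erf}\Big[\frac{y-\gamma}{\sqrt2\zeta}\Big].$$

Since $\gamma>0$, the remanent magnetization $M_0=\langle m_\star\rangle_\star$ is positive. As $V(m)=-m$, inequalities (11) and (15) give

$$M_0-K/L-o(1)\le\langle M_{N,t}\rangle_z\le M_0+o(1).$$

For $u=-1$ all signs are reversed. For any finite $L>K/M_0$, the starts $q_i(0)=\pm L$ thus lead to magnetizations of opposite sign. Ergodicity is therefore broken at every $\alpha<\alpha_c$, whatever the noise.

By (16), $|m_\star|=\lambda$ with probability exactly $1-\alpha$, for every noise distribution. In the limit $L\to\infty$ these agents keep a fixed preference, although by Theorem 1(a) valuations do not grow linearly in time. A frozen fraction $1-\alpha$ also follows from an assumption of infinite integrated response, made by De Martino and Heimel for the high-volatility state. That proposal is reported in [6], where it is found to conflict with simulations of the noisy game. For the strongly biased state the value $1-\alpha$ is correct.

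### B. Unbiased Start, Additive Decision Noise

Take $\lambda=1$, $u=0$ and $\tau>0$. With $F(x)=\int dz\,P(z)\,{\rm sgn}[x+z]$, the effective agent solves

$$m_\star=F\Big(\frac{\zeta g-m_\star}{\gamma\tau}\Big).$$

For uniformly distributed $z$ one has $\mathcal R(y)=\frac{\sqrt3}2(y^2-1)$ and $m_\star={\rm clip}_1[\zeta g/(1+\sqrt3\gamma\tau)]$. If $\tau$ is also constant, Lemma 2(a) shows that $m_\star$ is the unique minimizer of $\langle m^2\rangle_\star$ on $\{D\le0\}$. Call the minimum $c_{\min}(\alpha)$. The minimizer depends only on $g$, and its law has atoms at $\pm1$.

For uniform $z$ and non-constant $\tau$, $m_\star$ depends on $\tau$, so $c>c_{\min}$. For Gaussian or logistic $z$ one has $|m_\star|<1$, so again $c>c_{\min}$. Hence $c$ depends both on the inhomogeneity of the additive noise and on its shape, neither of which affects $c$ above $\alpha_c$. All these states have $M=0$, so the magnetization alone does not identify the state.

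## VI. STATIONARY STATE IN A PERSISTENT FIELD

A field lifts the degeneracy of the minimizers of $E$, and no large scale $L$ is needed.

**Theorem 2.** *Let $\theta\ne0$ or $\alpha>\alpha_c$, and let $L$ and the type distribution be arbitrary. Put $m_\star={\rm clip}_\lambda(\zeta g+\gamma\theta)$, $c=\langle m_\star^2\rangle_\star$ and $\phi={\rm Prob}(|\zeta g+\gamma\theta|>\lambda)$. The equations*

$$\alpha\zeta^2=1+c,\qquad1/\gamma=\alpha-1+\phi\tag{17}$$

*have a unique solution $\zeta,\gamma>0$. For every test function,*

$$\psi_N(\bar s)\to\langle\psi(m_\star)\rangle_\star,\qquad H_{N,t}\to H=\frac{1+c}{2\alpha^2\gamma^2},\qquad\|\bar s-m^\circ\|\to0 .$$

*For each $\eta>0$ and all sufficiently small $\epsilon>0$, the fraction of agents with $|q_i(t)|>\epsilon t$ is w.h.p. within $\eta$ of $\phi$.*

The definition of $m^\circ$ involves neither the initial valuations nor the additive temperatures. The time averages $\bar s$ therefore forget both.

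*Proof.* By Lemma 2(b) and (10), equations (17) have a unique solution, with $m_\star=m_r$ and $D(m_\star)=r=\zeta/\gamma$. Put $M=\langle m_\star\rangle_\star$ and $E_\star=r^2/2-\theta M$. Inequality (11) can be written as

$$E(m)-E_\star\ge\tfrac12[\rho(m)-r]^2+\tfrac{r\sqrt\alpha}6\big[\psi_N(m)-\langle\psi(m_\star)\rangle_\star\big]^2-o(1).$$

Call a random $m\in B$ a near-minimizer if $E(m)\le E_\star+o(1)$. Every near-minimizer has $\rho(m)\to r$ and $\psi_N(m)\to\langle\psi(m_\star)\rangle_\star$. By Lemma 4(b), $m^\circ$ is one, and $E(m^\circ)\to E_\star$.

The quantities $\sup_B|V_N|$ and $\|v\|$ are bounded in probability. Hence (6) gives

$$\langle\|X(\bar s-m^\circ)\|^2\rangle_z=O(1/t),\qquad[\![(v,m^\circ-f)]\!]=O(t^{-1/2}),\tag{18}$$

where the second bound follows by splitting the time average at $n=\sqrt t$. By (2) and (5), $\bar f$ is a near-minimizer. By convexity, so is $(\bar f+m^\circ)/2$. All three vectors have squared norm $c+o(1)$, so the parallelogram law gives $\|\bar f-m^\circ\|\to0$. With (2) this proves the three limits.

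Finally, (7) and (18) give

$$\frac1N\sum_i\big\langle|q_i(t)/t-v_i|\big\rangle_z\to0.\tag{19}$$

Appendix B shows that the fraction of nonzero $v_i$ is at most $\phi+o(1)$. It also shows that for each $\phi'<\phi$ there is an $\epsilon>0$ such that w.h.p. more than $\phi'N$ of the $|v_i|$ exceed $\epsilon$. The last claim follows. ∎

For $\theta=0$ put $\gamma=(1+k)/\alpha$. Then (17) gives the equations of [6] for $c$ and $\phi$, with integrated response $k=(1-\phi)/(\alpha-1+\phi)$. For $\theta\ne0$ it shows what the divergence of $k$ signals.

**Corollary.** *For $\alpha<\alpha_c$ the state of Theorem 2 tends to the biased state (16) as $\theta\downarrow0$. Thus $\phi\to1-\alpha$, and $M$ jumps from $-M_0$ to $M_0$ at $\theta=0$. Near $(\alpha,\theta)=(\alpha_c,0)$, with $c_c$ the critical value of $c$,*

$$2\alpha_c\theta=M\Big[\alpha-\alpha_c+\frac{M^2}{1+c_c}+O\big((|\alpha-\alpha_c|+M^2)^2\big)\Big].\tag{20}$$

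*In particular $k\sim2\alpha_c/(\alpha-\alpha_c)$ above the transition, $M_0^2\sim(1+c_c)(\alpha_c-\alpha)$ below it, and $M^3\sim2\alpha_c(1+c_c)\theta$ at $\alpha_c$.*

*Proof.* Put $h=\theta/r$. Then $m_\star={\rm clip}_\lambda[\zeta(g+h)]$ minimizes $D(m)-h\langle m\rangle_\star$. Write $d(\alpha,h)$ for the value of $D$ at this minimizer, so that $\theta=h\,d$ with $d>0$. The function $d$ is continuous, even in $h$ and nondecreasing in $|h|$. For $\alpha<\alpha_c$ and $\theta\downarrow0$, $h$ therefore decreases to the largest zero of $d$, which is positive. By Lemma 2(a) the limiting state is (16).

The number $x=1/\zeta$ solves $\alpha=x^2+\langle{\rm clip}_{\lambda x}(g+h)^2\rangle_\star$. The right-hand side is smooth, with positive $x$-derivative. So $\zeta$, $d$ and $M$ are smooth in $(\alpha,h)$, with $\zeta$ even and $M$ odd in $h$.

Differentiating the minimum value $d-hM$ gives $\partial_hd=h\,\partial_hM$, and $\partial_\alpha d=\zeta/2$ at $h=0$. At the critical point $\partial_hM=\zeta_c(1-\phi)=\zeta_c\alpha_c$. Consequently

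$$d=\tfrac12\zeta_c(\alpha-\alpha_c+\alpha_ch^2)+O\big((|\alpha-\alpha_c|+h^2)^2\big),\qquad M=\zeta_c\alpha_ch\,[1+O(|\alpha-\alpha_c|+h^2)].$$

This expansion and the monotonicity of $d$ force $h\to0$ as $(\alpha,\theta)\to(\alpha_c,0)$. Substituting in $\theta=hd$, with $\alpha_c\zeta_c^2=1+c_c$, gives (20). ∎

A related singularity at zero threshold was found by replica methods in the grand-canonical MG [18].

## VII. STATIONARY VOLATILITY

**Theorem 3.** *Let $\theta=0$ and $\alpha\ne\alpha_c$. For $\alpha>\alpha_c$ take $c$, $\phi$ and $H$ from Theorem 2. For $\alpha<\alpha_c$ take $c$ from Theorem 1(b), and $H=0$. Put $\sigma_\infty^2=H+\frac12(1-c)$.*

*(a) If $\tau>0$ almost surely, then $|\sigma_{N,t}^2-\sigma_\infty^2|\le\epsilon(L)+o(1)$, where $\epsilon(L)\to0$ as $L\to\infty$.*

*(b) Let $\alpha>\alpha_c$, and let the noise be additive, homogeneous and logistic, so that $f_i=\tanh\beta q_i$ with $\beta\propto1/T$. Then $Z=2c^2-\phi(1+c)$ is positive. There is a constant $C=C(\alpha)$ such that, for small $\beta$,*

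$$\tfrac12Z\beta-C\beta^{5/4}-o(1)\le\sigma_{N,t}^2-\sigma_\infty^2\le C\beta+o(1).$$

*Proof.* Given the past, the $s_i(n)$ are independent. So $\rho(s)^2$ has conditional mean $\rho(f)^2+N^{-1}\sum_iJ_{ii}(1-f_i^2)$. Put $Q=[\![\|f-\bar f\|^2]\!]$ and $Y=[\![\|X(f-\bar f)\|^2]\!]$. Separating $f$ into its time average and its fluctuation, and using (2), we find

$$\sigma_{N,t}^2=\langle H_{N,t}\rangle_z+\frac{1-\langle c_{N,t}\rangle_z}2+\frac{Y-\alpha Q}{2\alpha}+o(1),\qquad0\le Y\le\|X\|^2Q.\tag{21}$$

By Theorems 1 and 2, part (a) follows once $Q$ is shown to be small. We claim that

$$[\![V_N(f)]\!]-\langle V_N(\bar f)\rangle_z\le K/L+o(1).\tag{22}$$

For $\alpha<\alpha_c$ this follows from (15) and from (11) at $m=\bar f$. For $\alpha>\alpha_c$ it follows from (6) and $\|\bar f-m^\circ\|\to0$, because $V$ is continuous and $\sup|V|$ is integrable.

Let $w_\epsilon$ be the infimum of $V(x)+V(y)-2V(\frac{x+y}2)$ over $x,y\in[-\lambda,\lambda]$ with $|x-y|\ge\epsilon$. It is positive (possibly infinite) when $\tau>0$. Take $x=f_i(n)$ and $y=\bar f_i$. The time average of $V(\frac{x+y}2)$ is at least $V(\bar f_i)$. So (22) and Markov's inequality give, for all $\epsilon,\eta>0$,

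$$Q\le\epsilon^2+4\,{\rm Prob}(w_\epsilon<\eta)+\frac{4K}{\eta L}+o(1).$$

Letting $L\to\infty$, then $\eta\to0$, then $\epsilon\to0$ proves (a). Part (b) is proved in Appendix C. ∎

Above $\alpha_c$, $\sigma^2_\infty$ is the expression proposed in [4]. The approximation of [6] for additive noise is $(1+\phi)/[2(1+k)^2]+(1-\phi)/2$. It exceeds $\sigma_\infty^2$ by $\frac12(c-\phi)[1-(1+k)^{-2}]>0$. By (b), no temperature-independent formula is exact for the batch game at any $\alpha>\alpha_c$.

Below $\alpha_c$, part (a) and Section V B show that the limiting volatility depends on the distribution of temperatures. For uniform $z$ and an unbiased start, any inhomogeneity in $\tau$ strictly lowers it.

## VIII. DISCUSSION

The statics on the two sides of the transition come from the same single-agent problem (9). In a field, or above $\alpha_c$, its potential is $-\theta m$, and initial valuations and additive noise drop out. In zero field below $\alpha_c$, for large $L$, the potential is (3), which retains both. The two descriptions meet: a vanishing field and a strong initial bias select the same state, in which a fraction $1-\alpha$ of the agents keep a fixed preference. The critical exponents in (20) are the same for all noise distributions.

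The solution of the non-ergodic phase is not complete. In zero field, with weak additive noise and weak bias, the bound (13) is uninformative or does not apply, and we have only Theorem 1(a). This regime contains the oscillating high-volatility state of [5,6]. We have also not treated the point $(\alpha,\theta)=(\alpha_c,0)$ itself, nor obtained the exact volatility at finite temperature or for purely multiplicative noise.

## APPENDIX A: RANDOM MATRIX ESTIMATES

*Proof of Lemma 3.* Given $X$, the $b_\mu$ are independent. Each is $\sqrt{2/N}$ times a sum of $N/2+o(N)$ independent signs, one for each zero in row $\mu$ of $X$. By the central limit theorem and convergence of second moments, a quantile coupling gives a vector $\tilde b$ with $\|b-\tilde b\|\to0$ which is standard Gaussian given $X$. In particular $\tilde b$ is independent of $X$. We replace $b$ by $\tilde b$.

Let $\tilde X$ have independent centred Gaussian entries of variance $1/N$, the variance of $X_{\mu i}$. We apply Theorem 2.3 of [19] with the square loss (Example 2.1 there). For each $\epsilon>0$ it gives

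$${\rm Prob}\big(\min_S\|\tilde b+Xm\|^2>x+\epsilon\big)\le{\rm Prob}\big(\min_S\|\tilde b+\tilde Xm\|^2>x\big)+o(1),$$

and likewise with $X$ and $\tilde X$ interchanged. The error is uniform in $x$, in $S\subset[-2,2]^N$, and in fixed vectors $\tilde b$ with $p^{-1}\sum_\mu|\tilde b_\mu|^3$ bounded. Conditioning on $\tilde b$ and the types, we may thus replace $X$ by $\tilde X$.

Next we use the Gaussian min-max theorem [10,11], with the maximum taken over the unit ball. Let $G$, $g'$ and $g''$ be a matrix and two vectors with independent standard Gaussian entries, let $S'$ be compact, and let $|\cdot|$ be the Euclidean norm. Put

$$A_1=\min_{w\in S'}|Gw|,\qquad A_2=\min_{w\in S'}\big(|w||g'|-g''\cdot w\big)_+.$$

The theorem states that ${\rm Prob}(A_1<x)\le2\,{\rm Prob}(A_2\le x)$. For convex $S'$ it also states that ${\rm Prob}(A_1>x)\le2\,{\rm Prob}(A_2\ge x)$.

Take $G=[\tilde b,\sqrt N\tilde X]$ and $S'=\{\sqrt N\}\times S$. Then $A_1/N=\min_S\|\tilde b+\tilde Xm\|$ and $A_2/N=\min_S(D_N)_++o(1)$. This proves (b), and (a) for $\Phi=0$. For general $\Phi$, apply the latter to the boundedly many nonempty sets $S\cap\{j\epsilon\le\Phi\le(j+1)\epsilon\}$, and let $\epsilon\to0$. ∎

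*Proof of (14).* Consider an $n\times p$ matrix, $n\ge p$, with i.i.d. centred subgaussian entries of unit variance. By Theorem 1.1 of [20], its smallest singular value is at most $\epsilon(\sqrt n-\sqrt{p-1})$ with probability at most $(C_0\epsilon)^{n-p+1}+e^{-c_0n}$. The constants $C_0,c_0>0$ depend only on the law of the entries.

W.h.p. $|I|\ge(\alpha+2\delta_0)N$ for some $\delta_0>0$. Let $I'$ arise from $I$ by deleting $\lceil\delta N\rceil$ indices, with $\delta<\delta_0$. Taking $\epsilon=1/(2C_0)$, we get $\|(X^Ty)1_{I'}\|\ge\kappa'\|y\|$ for all $y$, except with probability $2e^{-c'N}$. Here $\kappa'$ and $c'$ do not depend on $\delta$. For small $\delta$, a union bound covers all such $I'$.

Given $y$, delete the indices in $I$ with the largest $|(X^Ty)_i|$. If $\ell$ is the left-hand side of (14), the remaining entries are at most $\ell/\delta$ in modulus. So $\kappa'^2\|y\|^2\le\ell^2/\delta$. ∎

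## APPENDIX B: THE FRACTION OF FROZEN AGENTS

We use the notation of Theorem 2. If $v_i\ne0$, then $|m_i^\circ|=\lambda_i$. Apply the convergence of $\psi_N(m^\circ)$ to $\psi=(|m|-\lambda+\eta)_+$, divide by $\eta$, and let $\eta\to0$. This bounds the fraction of nonzero $v_i$ by $\phi+o(1)$.

For the lower bound, put $v_\star=\theta+r(g-m_\star/\zeta)$. This variable is nonzero with probability $\phi$, and $v_\star m_\star=\lambda|v_\star|$. Let $\Lambda_\star=\langle\lambda|v_\star|\rangle_\star$ and $\Lambda=N^{-1}\sum_i\lambda_i|v_i|$. Equation (5) and Lemma 4(b) with $\tilde m=(1+\delta)m_\star$ give

$$E(m^\circ)-\delta\Lambda\le\min_{(1+\delta)B}E\le E_\star-\delta\Lambda_\star+O(\delta^2)+o(1).$$

Since $\delta$ is arbitrary, $\Lambda\ge\Lambda_\star-o(1)$.

Fix $\phi'<\phi$. For small $a>0$ the number $\Lambda'=a\phi'+\langle(\lambda|v_\star|-a)_+\rangle_\star$ is less than $\Lambda_\star$, because its right derivative at $a=0$ is $\phi'-\phi$. Let $S$ be the union of all boxes obtained from $B$ by stretching at most $\phi'N$ sides by the factor $1+\delta$. Let $\hat m$ and $\hat v$ be $m_\star$ and $v_\star$ evaluated at $(g_i,\text{type}_i)$. Convexity of $D_N$ gives, uniformly on $S$,

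$$rD_N(m)-\theta(\mathbf 1,m)\ge r^2-\theta M-(\hat v,m-\hat m)-o(1)\ge r^2-\theta M-\delta\Lambda'-o(1).$$

The last step uses $\lambda_i|\hat v_i|\le a+(\lambda_i|\hat v_i|-a)_+$ on the stretched sides. By Lemma 3(a) and $\rho^2/2\ge r\rho-r^2/2$, we obtain $\min_SE\ge E_\star-\delta\Lambda'-o(1)$.

Suppose that at most $\phi'N$ indices have $|v_i|>\epsilon$. Multiplying these coordinates of $m^\circ$ by $1+\delta$ gives a point of $S$. By (5), at this point $E\le E(m^\circ)-\delta(\Lambda-\epsilon)+\frac12\delta^2\|X\|^2$. This contradicts the lower bound w.h.p. once $\epsilon+\frac12\delta(1+\sqrt\alpha)^2<\Lambda_\star-\Lambda'$. ∎

## APPENDIX C: TEMPERATURE DEPENDENCE OF THE VOLATILITY

We prove Theorem 3(b). Put $\delta=f-m^\circ$. By Theorem 2, $Q=[\![\|\delta\|^2]\!]+o(1)$ and $Y=[\![\|X\delta\|^2]\!]+o(1)$. Also $[\![(u,\delta)]\!]=o(1)$, since $u$ is integrable.

*Upper bound on $Q$.* Identity (8) gives

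$$[\![(q,\delta)]\!]\le\tfrac12[Y+\alpha(1-c-Q)]+o(1).$$

Here $\beta q_i={\rm artanh}\,f_i$. For $|f|<1$, $|m|\le1$ and $m^\eta={\rm clip}_{1-\eta}(m)$, we have

$$({\rm artanh}\,f-{\rm artanh}\,m^\eta)(f-m)\ge(f-m)^2-\epsilon_\eta,$$

with a constant $\epsilon_\eta\to0$ as $\eta\to0$. Indeed, if $f$ is not between $m^\eta$ and $m$, the two factors have the same sign, and the first has modulus at least $|f-m|-\eta$. Otherwise $|f|\ge1-\eta$, the product is at least $-(1-|f|)\,{\rm artanh}|f|$, and $(f-m)^2\le\eta^2$.

Apply this with $m=m_i^\circ$ and average. The bounded, time-independent term ${\rm artanh}\,m^\eta$ contributes $o(1)$, so $Q\le\beta[\![(q,\delta)]\!]+o(1)$. Since $Y\le\|X\|^2Q$, it follows that

$$Q\le\tfrac12\alpha\beta(1-c)+O(\beta^2)+o(1).\tag{23}$$

With (21), this proves the upper bound in the theorem.

*Lower bound on $Y$.* Put $\Pi(q)=(\beta N)^{-1}\sum_i\ln\cosh\beta q_i-(m^\circ,q)$. This function is 2-Lipschitz for the norm $N^{-1}\sum_i|q_i|$, and $|\Pi(tv)|\le\beta^{-1}\ln2$. By (19), its average increment per time step is $o(1)$.

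The step of $q$ is $\Delta=v-J\delta-J(s-f)$. Taylor's formula and the inequality $\cosh^{-2}(x+y)\ge e^{-2|y|}\cosh^{-2}x$ give

$$\Pi(q+\Delta)-\Pi(q)\ge(\delta,\Delta)+\frac\beta{2N}\sum_i(1-f_i^2)\Delta_i^2e^{-2\beta|\Delta_i|}.$$

By (18), $[\![(\delta,\Delta)]\!]=-Y+o(1)$.

The conditional mean $v-J\delta$ of $\Delta$ has bounded norm. So only a fraction $O(\beta^{1/2})$ of its entries exceed $\beta^{-1/4}$ in modulus, and we drop the corresponding terms of the sum. The centred part of $\Delta_i$ has variance $\sum_jJ_{ij}^2(1-f_j^2)$. Its third absolute moment is bounded, because $\sum_jJ_{ij}^2\le\|J\|^2$. Using $e^{-x}\ge1-x$ in the remaining terms, we obtain

$$Y\ge\frac\beta2\Big[\!\Big[\frac1N\sum_{ij}J_{ij}^2(1-f_i^2)(1-f_j^2)\Big]\!\Big]-O(\beta^{5/4})-o(1).$$

Theorem 2.1 of [21], applied to the kernel $x^2$ and the columns of $\sqrt NX$, states that the matrix $(J_{ij}^2)$ differs from $\alpha^2\,{\rm Id}+(\alpha/N)\mathbf 1\mathbf 1^T$ by $o(1)$ in operator norm. By (23), replacing $f$ by $m^\circ$ changes the bracket by $O(\beta^{1/2})+o(1)$. Hence

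$$Y\ge\tfrac12\beta\big[\alpha^2\langle(1-m_\star^2)^2\rangle_\star+\alpha(1-c)^2\big]-O(\beta^{5/4})-o(1).$$

Together with (21) and (23), this gives

$$\sigma_{N,t}^2-\sigma_\infty^2\ge\tfrac14\beta\big[(1-c)^2-\alpha\langle m_\star^2(1-m_\star^2)\rangle_\star\big]-O(\beta^{5/4})-o(1).$$

Put $x=1/\zeta$ and $G=\langle g^2(1-g^2/x^2)_+\rangle_\star$. Then $\alpha\langle m_\star^2(1-m_\star^2)\rangle_\star=(1+c)G$. Gaussian integration by parts gives $G=1-3c+2\phi$, so the square bracket equals $2Z$.

*Positivity of $Z$.* Regard $\phi={\rm Prob}(|g|>x)$ and $c=\langle\min(1,g^2/x^2)\rangle_\star$ as functions of $x>0$. With $A=1-c$ we have $2Z=A^2-(2-A)G$.

The Gaussian density decreases with $|g|$, so Chebyshev's integral inequality gives $G\le x^2A/5$. For $x^2\le2$, the bound $e^{-g^2/2}\ge1-g^2/2$ gives

$$A\ge0.53\,x\,(1-x^2/10)>\frac{2x^2}{5+x^2}.$$

The last inequality follows from $(1-x^2/10)(5+x^2)\ge5+0.3x^2$ and $0.53(5+0.3x^2)>2x$. Thus $Z>0$ for $x\le\sqrt2$. The same bound at $x=\sqrt2$, and the monotonicity of $c$, show that $c<\sqrt2-1$ for all $x\ge\sqrt2$.

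Suppose that $Z$ has a first zero, necessarily at some $x>\sqrt2$. We have $xc'=-2(c-\phi)$, $-x\phi'=1-\phi-x^2(c-\phi)$ and $x^2c<1$. At the zero, $\phi=2c^2/(1+c)$, and therefore

$$xZ'=(1-c)\Big[1+2c-x^2c-\frac{4c^2(2+c)}{(1+c)^2}\Big]>\frac{2c(1-c)(1-2c-c^2)}{(1+c)^2}>0.$$

This is impossible at a first zero. So $Z>0$ for all $x$. ∎

## REFERENCES

[1] D. Challet and Y.-C. Zhang, Physica A **246**, 407 (1997).

[2] A. Cavagna, Phys. Rev. E **59**, R3783 (1999).

[3] A. Cavagna, J. P. Garrahan, I. Giardina and D. Sherrington, Phys. Rev. Lett. **83**, 4429 (1999).

[4] D. Challet, M. Marsili and R. Zecchina, Phys. Rev. Lett. **84**, 1824 (2000).

[5] J. A. F. Heimel and A. C. C. Coolen, Phys. Rev. E **63**, 056121 (2001).

[6] A. C. C. Coolen, J. A. F. Heimel and D. Sherrington, *Dynamics of the batch minority game with inhomogeneous decision noise*, arXiv:cond-mat/0106635 (2001).

[7] T. Galla and D. Sherrington, *Stationary states of a spherical Minority Game with ergodicity breaking*, arXiv:cond-mat/0508413 (2005).

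[8] M. Marsili and D. Challet, Phys. Rev. E **64**, 056138 (2001).

[9] S. Gunasekar, J. Lee, D. Soudry and N. Srebro, *Characterizing implicit bias in terms of optimization geometry*, arXiv:1802.08246 (2018).

[10] Y. Gordon, in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. **1317**, 84 (Springer, 1988).

[11] C. Thrampoulidis, S. Oymak and B. Hassibi, Proc. Mach. Learn. Res. **40**, 1683 (2015); see also arXiv:1408.4837.

[12] K. N. Varma and B. Hassibi, *Optimal implicit bias in linear regression*, arXiv:2506.17187 (2025).

[13] Y. Q. Yin, Z. D. Bai and P. R. Krishnaiah, Probab. Theory Relat. Fields **78**, 509 (1988).

[14] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization* (Wiley, 1983).

[15] Yu. Lyubarskii and R. Vershynin, IEEE Trans. Inf. Theory **56**, 3491 (2010).

[16] B. Hajek, Adv. Appl. Probab. **14**, 502 (1982).

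[17] Y. Chen, M. Welling and A. Smola, *Super-samples from kernel herding*, Proc. UAI (2010).

[18] D. Challet and M. Marsili, Phys. Rev. E **68**, 036132 (2003).

[19] Q. Han and Y. Shen, Ann. Statist. **51**, 1799 (2023); numbering as in arXiv:2206.07936.

[20] M. Rudelson and R. Vershynin, Commun. Pure Appl. Math. **62**, 1707 (2009).

[21] N. El Karoui, Ann. Statist. **38**, 1 (2010).
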